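\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{geometry}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title{Optimal distributions for randomized unbiased estimators: a short proof of the infinite-horizon representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The efficiency of the unbiased estimators of Rhee and Glynn (Operations Research 63(5), 1026--1043, 2015) depends on the distribution of a random truncation level. Zheng, Pan and Wang (arXiv:2304.07797, 2023) gave conditions under which the optimal distribution with an infinite horizon consists of the $m$-truncated optimal distribution followed by an explicit tail. Their proof compares partitions of the levels into blocks and relies on earlier structure theorems. We prove their theorem with one partial derivative and one application of the Cauchy--Schwarz inequality. The proof is self-contained, uses only the monotonicity of the variance-to-cost ratios from level $m$ onwards, and also gives the optimal value.
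\end{abstract}

\section{Introduction}

Monte Carlo simulation of a stochastic differential equation (SDE) usually requires a discretization in time. The resulting bias slows the decay of the mean squared error as the computational budget grows (see Duffie and Glynn \cite{DG}). McLeish \cite{M} and Rhee and Glynn \cite{RG} removed the bias by stopping a telescoping series of approximations at a random level $N$ and reweighting its terms, a construction closely related to the multilevel method of Giles \cite{Gi}.

The best distribution of $N$ minimizes the product of variance and expected cost over all nonincreasing sequences of tail probabilities. Rhee and Glynn \cite{RG} solved this problem by the Cauchy--Schwarz inequality when the monotonicity constraint is inactive. In general they reduced it to a search over partitions of the levels into blocks, and they solved the $m$-truncated problem in $O(m^3)$ operations. Kahal\'e \cite{K1} and Cui et al.\ \cite{CLZZ} obtained $O(m)$ algorithms, using convex hulls and a dual problem, respectively. Kahal\'e \cite{K2} also described the optimal distribution with an infinite horizon through the lower hull of an infinite set of points. For the related single term estimator, He and Zheng \cite{HZ} recently analysed the efficiency lost through truncation and parameter estimation.

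Zheng, Pan and Wang \cite[Theorem 4.1]{ZPW} connected the two horizons. Under their assumptions, the infinite-horizon optimum agrees with the $m$-truncated optimum up to level $m$ and then follows an explicit recursion. This theorem is the basis of their adaptive algorithm. Their proof starts from the existence and block structure results of \cite{RG}. It then classifies the admissible partitions with a given beginning, shows that merging blocks in the tail cannot help, absorbs the tail into a modified finite problem, and solves that problem by the merging rule of \cite{CLZZ}. Another route is to take the more general hull theorems of \cite{K1,K2} and compare the finite hull with the infinite one. Both routes first need a description of the whole optimizer, including the levels at which the constraint is active.

In this article, we show that no such description is needed. We treat the levels $0,\dots,m$ together as a single coordinate in the Cauchy--Schwarz inequality. This bounds the infinite-horizon objective from below in terms of the truncated objective. The bound is attained by attaching a suitable tail to the truncated optimum, and the first-order condition at level $m$ shows that the resulting sequence is nonincreasing. The argument uses no partitions, dual problem or convex hulls, and no prior existence theorem for the infinite horizon.

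The tools themselves are classical. Rhee and Glynn \cite[Proposition 1]{RG} apply the Cauchy--Schwarz inequality with one coordinate per level, and its two-term form is used to merge blocks in \cite[Lemma 4.1]{ZPW}. First-order conditions are used for the dual problem in \cite{CLZZ}. The simplification comes from leaving the truncated objective intact inside the inequality. All comparisons with \cite{ZPW}, and all its statement numbers, refer to the arXiv version of April 2023.

Section 2 recalls the estimator and the two optimization problems. Section 3 checks that the truncated optimum is well defined. The theorem is proved in Section 4 and illustrated in Section 5, and Section 6 concludes.

\section{Randomized unbiased estimators}

Let $Y_0,Y_1,\dots$ be square integrable approximations that converge to $Y$ in $L^2$, and put $Y_{-1}=0$. Take an independent random level $N$ with $F_n:=P(N\geq n)>0$ for all $n\geq0$. The coupled sum estimator is
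\[
Z=\sum_{n=0}^{N}\frac{Y_n-Y_{n-1}}{F_n}.
\]
By \cite[Theorem 1]{RG}, if $\sum_{n\geq1}E[(Y_{n-1}-Y)^2]/F_n<\infty$, then $E(Z)=E(Y)$ and $\operatorname{var}(Z)=\sum_{n\geq0}\beta_n/F_n$, where
\[
\beta_0=\operatorname{var}(Y)-E[(Y_0-Y)^2],\qquad
\beta_n=E[(Y_{n-1}-Y)^2]-E[(Y_n-Y)^2],\quad n\geq1.
\]
If level $n$ has expected cost $t_n$, then $Z$ has expected cost $\sum_{n\geq0}t_nF_n$. These facts only motivate the problems below and are not used in the proofs.

From now on, $(\beta_n)$ and $(t_n)$ are sequences of positive numbers, as in \cite{ZPW}. We call a finite or infinite sequence $F=(F_0,F_1,\dots)$ \emph{feasible} if it is positive and nonincreasing and $F_0=1$. The problem with an infinite horizon is
\begin{equation}\label{Pinf}
\min_{F\text{ feasible}}\quad g(F):=\left(\sum_{n=0}^{\infty}\frac{\beta_n}{F_n}\right)\left(\sum_{n=0}^{\infty}t_nF_n\right),
\end{equation}
where $g$ takes values in $(0,\infty]$. The $m$-truncated problem is
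\begin{equation}\label{Pm}
\min_{(F_0,\dots,F_m)\text{ feasible}}\quad g_m(F):=\left(\sum_{n=0}^{m}\frac{\beta_n}{F_n}\right)\left(\sum_{n=0}^{m}t_nF_n\right).
\end{equation}
For a longer sequence $F$, we write $g_m(F)$ for $g_m(F_0,\dots,F_m)$.

\section{The $m$-truncated optimal distribution}

The theorem of \cite{ZPW} takes the solution of Problem (\ref{Pm}) as given. For completeness, we verify that there is exactly one. The argument for uniqueness is the usual logarithmic convexity of geometric programming (see, e.g., \cite[Section 4.5]{BV}).

\begin{proposition}\label{unique}
Problem (\ref{Pm}) has a unique solution, denoted by $F^*(m)$.
\end{proposition}

\begin{proof}
Every feasible $F$ satisfies $g_m(F)\geq t_0\beta_m/F_m$. We may therefore restrict the minimization to the compact set $1=F_0\geq\dots\geq F_m\geq t_0\beta_m/g_m(1,\dots,1)$, on which $g_m$ is continuous. Hence a solution exists.

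Suppose that $F\neq F'$ are two solutions. The sequence $H_n=\sqrt{F_nF'_n}$ is feasible, and the Cauchy--Schwarz inequality gives
\[
\Big(\sum\frac{\beta_n}{H_n}\Big)^2\leq\Big(\sum\frac{\beta_n}{F_n}\Big)\Big(\sum\frac{\beta_n}{F'_n}\Big),\qquad
\Big(\sum t_nH_n\Big)^2<\Big(\sum t_nF_n\Big)\Big(\sum t_nF'_n\Big).
\]
The second inequality is strict because distinct sequences with $F_0=F'_0=1$ are not proportional. Thus $g_m(H)^2<g_m(F)g_m(F')$, a contradiction.
\end{proof}

\section{Optimal distribution with an infinite horizon}

We work under the hypothesis of \cite[Assumption 4.1]{ZPW}. It models a scheme of strong order $p$ whose step size is halved at each level.

\begin{assumption}\label{aspt}
For every $n\geq0$, $t_n=2^n$ and $\beta_n>0$. There are $m\geq1$, $p>1/2$ and $\epsilon\in(0,1)$ with $|\beta_n/\beta_{n+1}-4^p|<\epsilon$ whenever $n\geq m$.
\end{assumption}

Since $4^p-\epsilon>1$, we have $\beta_n>\beta_{n+1}$ for $n\geq m$, and hence
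\begin{equation}\label{mono}
\frac{\beta_m}{t_m}\geq\frac{\beta_{m+1}}{t_{m+1}}\geq\frac{\beta_{m+2}}{t_{m+2}}\geq\cdots.
\end{equation}
The following is Theorem 4.1 of \cite{ZPW}, with the optimal value added. The finiteness condition in its last sentence is implicit in \cite{ZPW} and cannot be omitted; see Remark \ref{finite}.

\begin{thm}\label{main}
Let Assumption \ref{aspt} hold, and let $F^*_{m-1}(m)\neq F^*_m(m)$. Then Problem (\ref{Pinf}) is solved by
\begin{equation}\label{rep}
\begin{aligned}
&F_n^*=F_n^*(m),&& n=0,1,\dots,m,\\
&F_{n+1}^*=F_n^*\sqrt{\frac{\beta_{n+1}}{2\beta_n}},&& n=m,m+1,\dots,
\end{aligned}
\end{equation}
and its optimal value is
\[
\left(\sqrt{g_m(F^*(m))}+S\right)^2,\qquad S:=\sum_{n>m}\sqrt{\beta_nt_n}.
\]
If this value is finite, there is no other solution.
\end{thm}

\begin{proof}
Write $G_n=F_n^*(m)$ for $n\leq m$, and put
\[
A=\sum_{n=0}^m\frac{\beta_n}{G_n},\qquad B=\sum_{n=0}^mt_nG_n,\qquad\lambda=\sqrt{B/A}.
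\]
Since $G_{m-1}>G_m>0$, a small change of $G_m$ in either direction preserves feasibility in Problem (\ref{Pm}). Therefore $0=\frac{\partial g_m}{\partial F_m}(G)=t_mA-\beta_mB/G_m^2$, which says that
\begin{equation}\label{tail}
G_n=\lambda\sqrt{\beta_n/t_n}
\end{equation}
holds for $n=m$. Define $G_n$ by (\ref{tail}) for $n>m$ as well. Then $G$ is feasible by (\ref{mono}), and it is the sequence (\ref{rep}) because $t_{n+1}=2t_n$. As $\lambda A=B/\lambda=\sqrt{AB}$, its value is
\[
g(G)=(A+S/\lambda)(B+\lambda S)=\big(\sqrt{AB}+S\big)^2.
\]

Now let $F$ be any feasible infinite sequence. The Cauchy--Schwarz inequality for
\begin{align*}
u&=\Big(\sqrt{\textstyle\sum_{n\leq m}\beta_n/F_n},\ \sqrt{\beta_{m+1}/F_{m+1}},\ \sqrt{\beta_{m+2}/F_{m+2}},\ \dots\Big),\\
w&=\Big(\sqrt{\textstyle\sum_{n\leq m}t_nF_n},\ \sqrt{t_{m+1}F_{m+1}},\ \sqrt{t_{m+2}F_{m+2}},\ \dots\Big),
\end{align*}
followed by the optimality of $F^*(m)$, gives
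\begin{equation}\label{key}
\sqrt{g(F)}\ \geq\ \sqrt{g_m(F)}+S\ \geq\ \sqrt{AB}+S\ =\ \sqrt{g(G)}.
\end{equation}
Hence $G$ is a solution, with the stated value.

If $g(F)=g(G)<\infty$, both inequalities in (\ref{key}) are equalities. The second gives $F_n=G_n$ for $n\leq m$, by the uniqueness of $F^*(m)$, so $u$ and $w$ begin with $\sqrt A$ and $\sqrt B$. The first makes $u$ and $w$ proportional, so $w=\lambda u$. For $n>m$ this reads $F_n=\lambda\sqrt{\beta_n/t_n}=G_n$.
\end{proof}

\begin{remark}\label{finite}
If $S=\infty$, then (\ref{key}) shows that $g(F)=\infty$ for every feasible $F$, so Problem (\ref{Pinf}) singles out no sequence. Assumption \ref{aspt} alone allows this: take $\beta_n=2^{-n}$, $4^p=9/4$, $\epsilon=1/2$ and $m=1$, for which $F^*(1)=(1,1/2)$. The proof in \cite{ZPW} uses $S<\infty$ when it takes its constant $c$ to be finite. This holds if $4^p-\epsilon>2$, and also in the SDE setting considered there, where $\beta_n=O(4^{-pn})$.

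The representation remains meaningful when $S=\infty$. Stopping all sums in the proof at a finite level $M\geq m$ shows that $F^*(M)=(F_0^*,\dots,F_M^*)$, with $F^*$ given by (\ref{rep}), whatever the value of $S$.
\end{remark}

\begin{remark}
Assumption \ref{aspt} was used only to obtain (\ref{mono}) and to write $t_{n+1}/t_n=2$. Theorem \ref{main} therefore holds for all positive sequences that satisfy (\ref{mono}) for some $m\geq1$, with the recursion $F_{n+1}^*=F_n^*\sqrt{\beta_{n+1}t_n/(\beta_nt_{n+1})}$.
\end{remark}

When $F^*_{m-1}(m)=F^*_m(m)$, Zheng, Pan and Wang \cite[Lemma 4.2]{ZPW} pass from $m$ to $m+1$. The estimate in their proof also fits into the argument above and covers this case directly.

\begin{corollary}
Let Assumption \ref{aspt} hold with $S<\infty$, and define $\lambda$ from $F^*(m)$ as above. Whether or not $F^*_{m-1}(m)=F^*_m(m)$, the unique solution of Problem (\ref{Pinf}) is $F_n^*=F_n^*(m)$ for $n\leq m$ and $F_n^*=\lambda\sqrt{\beta_n/t_n}$ for $n>m$.
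\end{corollary}

\begin{proof}
Call this sequence $G$. The computation of $g(G)$, inequality (\ref{key}) and its equality case are unchanged, so only feasibility has to be checked. By (\ref{mono}), it suffices to show $G_m\geq G_{m+1}$.

Let $k$ be the least index with $G_k=G_m$, and multiply $G_k,\dots,G_m$ by a number $s$ close to $1$. If $k\geq1$, this preserves feasibility in Problem (\ref{Pm}). If $k=0$, it leaves $g_m$ unchanged. In both cases the derivative of $g_m$ with respect to $s$ vanishes at $s=1$, which gives
\[
G_m^2=\lambda^2\,\frac{\beta_k+\dots+\beta_m}{t_k+\dots+t_m}>\lambda^2\,\frac{\beta_{m+1}}{t_{m+1}}=G_{m+1}^2.
\]
Here we used $\beta_m>\beta_{m+1}$ and $2^k+\dots+2^m<2^{m+1}$.
\end{proof}

\section{Numerical example}

Take $t_n=2^n$, $\beta_0=1$, $\beta_1=11$ and $\beta_n=4^{3-n}$ for $n\geq2$. Assumption \ref{aspt} holds with $m=2$ and $p=1$. Since $\beta_1/t_1>\beta_0/t_0$, no feasible sequence is proportional to $\sqrt{\beta_n/t_n}$, so the monotonicity constraint matters.

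For $0<F_1\leq1$ we have $g_1(F)=23+2F_1+11/F_1\geq36$. The Cauchy--Schwarz inequality then gives $\sqrt{g_2(F)}\geq6+\sqrt{\beta_2t_2}=10$, with equality at $F^*(2)=(1,1,1/2)$. Thus $A=20$, $B=5$, $\lambda=1/2$ and $S=4+4\sqrt2$. By Theorem \ref{main},
\[
F_0^*=F_1^*=1,\qquad F_n^*=4\cdot2^{-3n/2}\quad(n\geq2),\qquad g(F^*)=(14+4\sqrt2)^2.
\]

\section{Conclusion}

The representation of Zheng, Pan and Wang \cite{ZPW} follows from the inequality $\sqrt{g(F)}\geq\sqrt{g_m(F)}+\sum_{n>m}\sqrt{\beta_nt_n}$. The truncated optimum minimizes the right-hand side, the equality case determines the tail, and the first-order condition at level $m$ shows that the two pieces form a feasible sequence. The proof requires no knowledge of how the truncated optimum behaves before level $m-1$, and it applies to any positive costs for which $\beta_n/t_n$ is nonincreasing from level $m$ onwards.

\end{document}
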